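# Low-complexity funnel control for every bounded continuous funnel, with constant-factor conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output tracking for unknown non-linear functional differential systems of order $r$ with the high-gain property, bounded-input bounded-output stable internal dynamics and measured output derivatives. Dennstädt (2025) showed that one reciprocal penalty on one linear error variable suffices for this task. His controller restricts the funnel and the initial values, and it does not react to changes of the funnel boundary. We remove these three limitations by giving the error variable time-varying, possibly discontinuous, coefficients. The boundary may be any bounded, continuous, positive function, and the initial error only has to lie in the funnel. After an arbitrarily short start-up phase, the controller can be kept inactive along every error signal that respects a chosen bound on its $r$-th derivative and stays in a fraction $c_r$ of the funnel. Here $c_r>0$ depends only on $r$. If the $r$-th root of the boundary is Lipschitz, every fraction below one is attainable. For general boundaries and $r\ge3$, controllers of this structure cannot guarantee a fraction above $1/2$.

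## 1. Introduction

*Funnel control* goes back to Ilchmann et al. (2002). It keeps the tracking error of an unknown system inside a prescribed time-varying bound, using a gain that grows as the error approaches this bound. For order $r>1$, the controllers of Berger et al. (2018, 2021) nest $r$ reciprocal penalty terms. The latter work admits boundaries $\psi=1/\varphi$ with $|\dot\varphi|\le c(1+\varphi)$, which shrink at most exponentially. It constrains the initial derivatives of the error unless the funnel starts infinitely wide.

Recent work includes the model-free barrier functions of Lanza et al. (2026), which use nested penalties and Lipschitz boundaries bounded away from zero. Schaa and Berger (2026) dispense with output derivatives, a question we do not address.

*Prescribed performance control* (Bechlioulis and Rovithakis, 2008, 2014) pursues the same objective. In both fields, the nesting can be avoided by penalising only a filtered error such as $(\frac{\mathrm d}{\mathrm dt}+k)^{r-1}e$; see Gkesoulis et al. (2026) for a recent instance. Berger et al. (2023) combine such a variable with a time-varying radius. They treat linear systems and funnels bounded away from zero, and they need sufficiently large gains and initial conditions on all auxiliary errors.

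The closest work to ours is Dennstädt (2025, Theorem 4.1), which covers the non-linear system class considered below. It assumes $\psi\in W^{1,\infty}$, $\inf\psi>0$, $\dot\psi\ge-\alpha\psi+\beta$ and $k\ge\alpha+2$. All higher auxiliary errors must start in the ball of radius $\beta/\alpha$. The last one is then confined to this ball, however wide the funnel becomes. That paper leaves open how to restore the reaction to the boundary while retaining the simple structure.

We answer this question for all bounded, continuous, positive boundaries. A feasible controller could be obtained by replacing $\psi$ with a much smaller regular function, but such a controller would again ignore the given funnel. The main point is therefore quantitative. One linear error variable accommodates, simultaneously, all signals with a given bound on the $r$-th derivative in a fixed fraction of the funnel. We also show that, for $r\ge3$, some loss of this kind is unavoidable.

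**Nomenclature.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the essential supremum norm, and $W^{r,p}$ the usual Sobolev space. We write $D=\frac{\mathrm d}{\mathrm dt}$ and $\chi(y)=(y,\dot y,\dots,y^{(r-1)})$. A *body* is a compact convex set with non-empty interior that is symmetric about the origin.

## 2. Problem formulation

We consider systems
$$
y^{(r)}(t)=f\big(d(t),\mathbf T(\chi(y))(t),u(t)\big),\qquad y|_{[0,t_0]}=y^0\in C^{r-1}([0,t_0],\mathbb R^m),\tag{1}
$$
with $u(t),y(t)\in\mathbb R^m$. If $t_0=0$, the initial datum is the vector $\chi(y)(0)$. The following two definitions are those of Berger et al. (2021) and Dennstädt (2025).

**Definition 2.1.** An operator $\mathbf T:C(\mathbb R_{\ge0},\mathbb R^n)\to L^\infty_{\rm loc}([t_0,\infty),\mathbb R^q)$ belongs to $\mathcal T^{n,q}_{t_0}$ if it has three properties.

- *Causality.* For $t\ge t_0$, $\mathbf T(x)|_{[t_0,t]}$ depends only on $x|_{[0,t]}$.
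- *Local Lipschitz property.* For $t\ge t_0$ and $x\in C([0,t],\mathbb R^n)$ there are $h,\varepsilon,c>0$ such that any two continuous extensions $x_1,x_2$ of $x$ that stay within $\varepsilon$ of $x(t)$ on $I=[t,t+h]$ satisfy $\|\mathbf T(x_1)-\mathbf T(x_2)\|_{L^\infty(I)}\le c\|x_1-x_2\|_{L^\infty(I)}$.
- *BIBO property.* For every $c_0$ there is $c_1$ such that $\|x\|_\infty\le c_0$ implies $\|\mathbf T(x)\|_\infty\le c_1$.

**Definition 2.2.** We write $(d,f,\mathbf T)\in\mathcal N^{m,r}$ if $d\in L^\infty([t_0,\infty),\mathbb R^p)$, $\mathbf T\in\mathcal T^{rm,q}_{t_0}$, and $f\in C(\mathbb R^p\times\mathbb R^q\times\mathbb R^m,\mathbb R^m)$ has the *high-gain property*. This means that, for some $\nu\in(0,1)$ and all compact $K_p\subset\mathbb R^p$, $K_q\subset\mathbb R^q$, the function
$$
\mathfrak h(s)=\min\{\langle v,f(\hat d,\hat z,-sv)\rangle:\ \hat d\in K_p,\ \hat z\in K_q,\ \nu\le\|v\|\le1\}
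$$
is unbounded above on $\mathbb R$.

### 2.1 Control objective

Let $y_{\rm ref}\in W^{r,\infty}(\mathbb R_{\ge0},\mathbb R^m)$ and $e=y-y_{\rm ref}$. The first aim is to achieve $\|e(t)\|<\psi(t)$ with bounded signals, where $\psi$ belongs to
$$
\Psi=\{\psi\in C(\mathbb R_{\ge0},(0,\infty)):\ \psi\text{ is bounded}\}.
$$
Such a boundary may vanish at infinity at any rate, and it may close and reopen arbitrarily fast.

The second aim is to leave the error as much freedom as possible. We fix a start-up time $t_1>t_0$ and measure this freedom by the classes
$$
\mathcal Z(\psi,M)=\{\zeta\in W^{r,\infty}([t_1,\infty),\mathbb R^m):\ \|\zeta(t)\|\le\psi(t)\text{ for }t\ge t_1,\ \|\zeta^{(r)}\|_\infty\le M\}.
$$
If any controller keeps the error in the funnel with bounded $u$ and $\chi(y)$, then by (1) this error lies in $\mathcal Z(\psi,M)$ for some $M$.

## 3. Controller design

An *error operator* is an expression $L=\sum_{j=0}^{r-1}a_j(t)D^j$ with scalar coefficients of the following regularity. A locally finite, possibly empty, set of *switching times* greater than $t_0$ divides $[t_0,\infty)$ into left-closed, right-open intervals. On each interval the $a_j$ are continuous. On its intersection with any compact subset of $(t_0,\infty)$, they are Lipschitz and $\inf a_{r-1}>0$.

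The controller is
$$
\boxed{\;e_r(t)=(Le)(t),\qquad u(t)=(N\circ\gamma)\big(\|e_r(t)\|^2\big)\,e_r(t),\;}\tag{2}
$$
with a continuous surjection $N:\mathbb R_{\ge0}\to\mathbb R$ and a continuous bijection $\gamma:[0,1)\to[1,\infty)$. Up to a constant factor in $N$, Dennstädt's controller is the case $L=\frac\alpha\beta(D+k)^{r-1}$.

**Definition 3.1.** $L$ *tolerates* a class $\mathcal Z$ *at level* $\lambda<1$ if $\|(L\zeta)(t)\|\le\lambda$ for all $\zeta\in\mathcal Z$ and $t\ge t_1$.

**Remark 3.1.** In this situation we may choose $N=0$ on $[0,\gamma(\lambda^2)]$. Then $u(t)=0$ whenever $t\ge t_1$ and $\chi(e)(t)=\chi(\zeta)(t)$ for some $\zeta\in\mathcal Z$.

For the start-up phase, and for regular funnels, we use the explicit recursion
$$
\boxed{\;e_1=e/\phi,\qquad e_{i+1}=e_i+\tau\dot e_i,\quad i=1,\dots,r-1,\;}\tag{3}
$$
that is, $Le=(1+\tau D)^{r-1}(e/\phi)$. We call $(\phi,\tau)$ an *admissible pair*, on $[t_0,\infty)$ or on $[t_0,t_1]$, if

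- $\tau$ is smooth, $\tau(t_0)=0$, and $\tau(t)>0$ for $t>t_0$;
- $\phi$ is continuous, locally of class $W^{r,\infty}$ for $t>t_0$, and satisfies $0<\phi\le\psi$ and $\phi(t_0)=\psi(t_0)$;
- $(\tau D)^j\phi(t)\to0$ as $t\downarrow t_0$, for $1\le j<r$.

By the Leibniz rule for $\tau D$, the coefficients in (3) extend continuously to $t_0$. We obtain an error operator without switching times, with $a_{r-1}=\tau^{r-1}/\phi$ and
$$
e_1(t_0)=\dots=e_r(t_0)=e(t_0)/\psi(t_0).\tag{4}
$$

**Remark 3.2.** Identity (4) is what removes the conditions on the initial derivatives. Scaling the error before filtering it is an idea known from prescribed-time control, see Song et al. (2017).

## 4. Funnel control – main result

A *solution* of (1), (2) is a function $y\in C^{r-1}([0,\omega),\mathbb R^m)$, $\omega>t_0$, with the given initial data and the following properties on $[t_0,\omega)$: $y^{(r-1)}$ is locally absolutely continuous, $\|e_r\|<1$ everywhere, and (1), (2) hold almost everywhere. It is *maximal* if no solution extends it properly.

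**Theorem 4.1.** *For every $r\in\mathbb N$ there are constants $c_r>0$ and $C_r\ge1$ with the following property. Let $\psi\in\Psi$, $M>0$ and $t_1>t_0$. Then there is an error operator $L$, depending only on $r,\psi,M,t_0,t_1$, such that for all $N,\gamma$ as above, all $(d,f,\mathbf T)\in\mathcal N^{m,r}$, all $y_{\rm ref}\in W^{r,\infty}$ and all initial data with*
$$\|e(t_0)\|<\psi(t_0),$$
*the closed loop (1), (2) has a solution, and every maximal solution satisfies:*

*(i) $\omega=\infty$.*

*(ii) $u$ and $\chi(y)$ are bounded.*

*(iii) $\|e(t)\|<\psi(t)$ for all $t\ge t_0$.*

*Moreover:*

*(iv) $L$ tolerates $\mathcal Z(c_r\psi,M)$ at level $1/2$.*

*(v) Let compact sets $K_p,K_q$ contain $d(t)$ and $\mathbf T(\chi(y))(t)$ for almost all $t\ge t_1$, and put $\Theta=\|y_{\rm ref}^{(r)}\|_\infty+C_rM$. If $\lambda\in[\frac12,1)$ satisfies*
$$
\big\langle v,f\big(\hat d,\hat z,(N\circ\gamma)(\lambda^2)v\big)\big\rangle<-\lambda\Theta\qquad\text{for all }\hat d\in K_p,\ \hat z\in K_q,\ \|v\|=\lambda,\tag{5}
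$$
*then $\|e_r(t)\|\le\lambda$ for all $t\ge t_1$.*

Assertion (v) bounds the input, and the quantity $\Theta$ in it does not depend on $\psi$.

We call a controller (2) *feasible for $\psi$* if existence and (i)–(iii) hold for all systems, references and initial data as in Theorem 4.1. For regular funnels, the recursion (3) is already feasible.

**Theorem 4.2.** *Let $\psi\in\Psi$ and $t_1>t_0$.*

*(a) Suppose $\psi\in W^{r,\infty}$. Let $k>0$ be arbitrary, and let $\tau$ be smooth with $\tau(t_0)=0$, $\tau>0$ on $(t_0,\infty)$ and $\tau=1/k$ on $[t_1,\infty)$. Then (2), (3) with $\phi=\psi$ is feasible for $\psi$.*

*(b) Suppose $\psi^{1/r}$ is Lipschitz. For all $0<c<\lambda<1$ and $M>0$ there is an admissible pair such that (2), (3) is feasible for $\psi$ and $L$ tolerates $\mathcal Z(c\psi,M)$ at level $\lambda$.*

Part (b) covers all funnels of Dennstädt (2025). It also covers all bounded funnels of Berger et al. (2021), since for these $\dot\psi/\psi$ is bounded. The next result shows that (b) does not extend to all of $\Psi$.

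**Theorem 4.3.** *Let $r\ge3$ and $m=1$. There are a Lipschitz function $\psi\in\Psi$ and $M>0$ such that, for all $c>1/2$ and $t_1>t_0$, no controller (2) that is feasible for $\psi$ has an error operator tolerating $\mathcal Z(c\psi,M)$ at a level $\lambda<1$.*

**Remark 4.1.** The operator in Theorem 4.1 is constructed offline from the whole function $\psi$, and the input may jump at switching times. The constant $c_r$ produced by the proof is very small, and we do not optimise it.

## 5. Proof of the main result

We first reduce feasibility to estimates for $L$ alone and treat the recursion (3). We then construct $L$ for general funnels, locally in Section 5.3 and globally in Section 5.4. We repeatedly use Landau's inequality: on an interval of length $h$,
$$
\|\zeta^{(j)}\|_\infty\le C\big(h^{-j}\|\zeta\|_\infty+h^{r-j}\|\zeta^{(r)}\|_\infty\big),\qquad 0\le j\le r.\tag{6}
$$
Throughout, $C$ denotes constants that depend only on $r$.

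### 5.1 The closed loop

For $t>t_0$ and between switching times, define $\Delta$ by
$$
\tfrac{\mathrm d}{\mathrm dt}(Le)=a_{r-1}\,\big(e^{(r)}+\Delta\big).\tag{7}
$$

**Lemma 5.1.** *Let $L$ be an error operator with $(Le)(t_0)=e(t_0)/\psi(t_0)$. Suppose that, for all $T>t_0$ and all $e\in W^{r,1}([t_0,T],\mathbb R^m)$ with $\|Le\|<1$ on $[t_0,T)$:*

*(H1) $\|e\|<\psi$ on $[t_0,T)$;*

*(H2) $\|(Le)(t)\|\le\frac12$ at each switching time $t\le T$;*

*(H3) for each $t'>t_0$, $\chi(e)$ and $\Delta$ are essentially bounded on $[t',T)$ by a constant independent of $e$ and $T$.*

*Then (2) is feasible for $\psi$. If, in addition, $t_1$ is a switching time and $\|\Delta\|\le C_rM$ after $t_1$ for all such $e$, then (v) holds.*

**Proof.** We adapt the high-gain argument of Berger et al. (2021).

*Step 1: Existence.* Suppose $x=\chi(y)$ is given on $[0,s]$, $s\ge t_0$, with $\|e_r(s)\|<1$. The feedback is continuous and bounded for times in a short interval $[s,s+h]$ and states in a small closed ball around $x(s)$. Consider the continuous continuations of $x$ with values in this ball. For small $h$, the BIBO property shows that the integral form of (1), (2) maps this set into an equicontinuous subset of itself. The map is continuous by the local Lipschitz property. Schauder's theorem therefore continues $y$ beyond $s$. In particular a solution exists, and by Zorn's lemma every solution has a maximal extension.

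*Step 2: Invariant levels.* Let $y$ be maximal and $t'\in(t_0,\omega)$. Assume that, almost everywhere on $[t',\omega)$,
$$
d\in K_p,\qquad \mathbf T(\chi(y))\in K_q,\qquad \|y_{\rm ref}^{(r)}\|+\|\Delta\|\le\Theta.
$$
Assume also that $\lambda\in[\frac12,1)$ satisfies (5) and $\|e_r(t')\|\le\lambda$. By compactness there is $\lambda'\in(\lambda,1)$ such that (5) holds for all levels in $[\lambda,\lambda']$. At almost all times with $\lambda\le\|e_r\|\le\lambda'$, we then have
$$
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|e_r\|^2=a_{r-1}\big\langle e_r,\ f(d,\mathbf T(\chi(y)),u)-y_{\rm ref}^{(r)}+\Delta\big\rangle\le0 .
$$
So $\|e_r\|$ cannot rise above $\lambda$ between switching times. By (H2), it cannot do so at a switching time either. Hence $\|e_r\|\le\lambda$ on $[t',\omega)$.

*Step 3: Existence of a level.* Fix $t'\in(t_0,\omega)$ before the first switching time. By continuity on $[0,t']$ and by (H3), $\chi(y)$ is bounded on $[0,\omega)$. Causality, the BIBO property and (H3) give $K_p,K_q,\Theta$ as in Step 2.

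For each $\lambda_0\in(0,1)$, the function $N\circ\gamma$ maps $(\lambda_0^2,1)$ onto $\mathbb R$. Thus there is $\lambda<1$ with
$$
\lambda>\max\Big\{\tfrac12,\ \nu,\ \max_{[t_0,t']}\|e_r\|\Big\},\qquad\mathfrak h\big((N\circ\gamma)(\lambda^2)\big)>\Theta .
$$
Replacing $v$ by $-v$ in the definition of $\mathfrak h$ gives (5). Hence $\|e_r\|\le\lambda$ on $[t_0,\omega)$, and $u$ is bounded.

*Step 4: Conclusion.* Suppose $\omega<\infty$. Since $y^{(r)}$ is bounded, $\chi(y)$ has a limit at $\omega$. By continuity or by (H2), $\|e_r(\omega)\|\le\lambda$. Step 1 then contradicts maximality. This proves (i) and (ii), and (iii) follows from (H1). Step 2 with $t'=t_1$ gives (v). ∎

### 5.2 The explicit recursion

**Lemma 5.2.** *Let $(\phi,\tau)$ be admissible, and let $e\in W^{r,1}([t_0,T],\mathbb R^m)$ satisfy $\|e_r\|<1$ on $[t_0,T)$, with $e_i$ as in (3). Then $\|e_i\|<1$ on $[t_0,T)$ for all $i$. In particular, (H1) holds.*

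*Suppose further that the functions*
$$
\tau,\qquad\tau^{j-1}\tau^{(j)}\ \ (1\le j\le r),\qquad\tau^{j-r}\phi^{(j)}\ \ (0\le j\le r)\tag{8}
$$
*are essentially bounded on an interval $I\subset(t_0,\infty)$, which is automatic if $I$ is compact. Then $\chi(e)$ and $\Delta$ are essentially bounded on $I\cap[t_0,T)$, independently of $e$ and $T$.*

**Proof.** By (4), $\|e_i(t_0)\|<1$ for all $i$. Suppose $\|e_{i+1}\|<1$ on $[t_0,T)$. At a first time $t\in(t_0,T)$ with $\|e_i(t)\|=1$, we would have
$$
\tfrac\tau2\tfrac{\mathrm d}{\mathrm dt}\|e_i\|^2=\langle e_i,e_{i+1}\rangle-1<0,
$$
which is impossible. Downward induction proves the first claim.

Put $v=e/\phi$ and $\partial=\tau D$. Since $e_{i+1}=(1+\partial)^iv$, we have $\|\partial^jv\|\le2^j$ for $j<r$. The identity $\tau^{j+1}D^{j+1}=(\partial-j\dot\tau)\tau^jD^j$ shows inductively that
$$
\tau^jD^j=\partial^j+\sum_{i<j}q_{ji}\partial^i,
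$$
where the $q_{ji}$ are polynomials in the functions $\tau^{l-1}\tau^{(l)}$, $1\le l<j$. On $I$ it follows that $v^{(j)}=O(\tau^{-j})$ for $j<r$. The Leibniz rule and (8) now give
$$
e^{(j)}=O(\tau^{r-j})\quad(j<r),\qquad\phi v^{(r)}=e^{(r)}+O(1).
$$
Finally, $\tau\dot e_r=\partial(1+\partial)^{r-1}v=\tau^rv^{(r)}+O(1)$. Hence
$$
\Delta=\phi\tau^{1-r}\dot e_r-e^{(r)}=O(1)+O(\phi\tau^{-r})=O(1).\qquad∎
$$

**Lemma 5.3.** *Let $\psi\in\Psi$ and $0<\varepsilon\le\min_{[t_0,t_1]}\psi$. There is an admissible pair on $[t_0,t_1]$ with $\tau(t)=t-t_0$ and $\phi=\varepsilon$ near $t_1$.*

**Proof.** Write $t=t_0+\exp(s)$, so that $\tau D=\mathrm d/\mathrm ds$, and let $s_1=\log(t_1-t_0)$. For $s\le s_1-2$, let $g(s)$ be the minimum of $\psi$ on $[t_0,t_0+\exp(s+1)]$. For $s>s_1-2$, let $g(s)=\varepsilon$. Define $\phi$, as a function of $s$, by convolving $g$ with a smooth probability density supported in $[-1,1]$.

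Then $0<\phi\le\psi$, and $\phi=\varepsilon$ for $s\ge s_1-1$. As $s\to-\infty$ we have $g(s)\to\psi(t_0)$. Hence $\phi$ tends to $\psi(t_0)$, and all its $s$-derivatives tend to zero. ∎

**Proof of Theorem 4.2.** (a) The pair $(\psi,\tau)$ is admissible, and the functions (8) are bounded on $[t',\infty)$ for each $t'>t_0$. Lemmas 5.1 and 5.2 give feasibility.

(b) Let $g=\psi^{1/r}$ have Lipschitz constant $\kappa>0$. Choose $\varepsilon\in(0,1/\kappa)$ so small that $\vartheta=(1-\kappa\varepsilon)/(1+\kappa\varepsilon)$ satisfies $c\vartheta^{-2r}<\lambda$. Set $s_0=t_0$ and $s_{n+1}=s_n+\varepsilon g(s_n)$. Then $s_n\to\infty$, since $g$ is continuous and positive.

On $[s_n,s_{n+1}]$, let $h$ pass from $\vartheta g(s_n)$ to $\vartheta g(s_{n+1})$ along an affine copy of one fixed smooth monotone step function that is constant near its endpoints. Both $g$ and $h/\vartheta$ lie between $(1-\kappa\varepsilon)g(s_n)$ and $(1+\kappa\varepsilon)g(s_n)$ there. Hence $\vartheta^2g\le h\le g$, and each function $h^{j-1}h^{(j)}$ is bounded.

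For $k\ge1$, put $(\phi,\tau)=(h^r,h/k)$ on $[t_1,\infty)$. On $[t_0,t_1]$, take a convex combination of $(h^r,h/k)$ and a pair from Lemma 5.3, where the weight of the latter is smooth, equals $1$ near $t_0$ and equals $0$ near $t_1$. The resulting pair is admissible, and the functions (8) are bounded on each $[t',\infty)$. Thus the controller is feasible.

Let $\zeta\in\mathcal Z(c\psi,M)$ and $t\ge t_1$. On $[t,t+g(t)]$ we have $\|\zeta\|\le(1+\kappa)^rg(t)^r$. So (6) gives $\zeta^{(j)}(t)=O(h(t)^{r-j})$ for $j<r$. Consequently $(hD)^j(\zeta/\phi)=O(1)$ for $j<r$, uniformly in $\zeta$, $t$ and $k$. Therefore
$$
\|L\zeta\|=\big\|(1+k^{-1}hD)^{r-1}(\zeta/\phi)\big\|\le c\vartheta^{-2r}+O(1/k),
$$
which is at most $\lambda$ for large $k$. ∎

### 5.3 Local constructions

We now work with scalar signals and describe their derivatives by Taylor polynomials. The use of convex sets of Taylor polynomials, and the stopping rule in Lemma 5.7, are borrowed from work on Whitney's extension problem, see Fefferman (2005). No result of that theory is needed.

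Let $\mathcal P$ be the space of real polynomials of degree less than $r$, and let $J_te\in\mathcal P$ be the Taylor polynomial of $e$ at $t$. Then
$$
\tfrac{\mathrm d}{\mathrm dt}J_te=e^{(r)}(t)\,\pi_t,\qquad\pi_t:=\frac{(\cdot-t)^{r-1}}{(r-1)!}.\tag{9}
$$
For $\delta\ge0$ put
$$
B(z,\delta)=\{P\in\mathcal P:\ |P^{(r-n)}(z)|\le\delta^n,\ n=1,\dots,r\}.
$$
By Taylor's formula and by scaling,
$$
B(z,\delta)\subset8B(z',\delta)\ \text{ if }|z-z'|\le2\delta,\qquad B(z,\kappa\delta)\subset\kappa^rB(z,\delta)\ \text{ if }\kappa\ge1.\tag{10}
$$

A *path* on $[s,s']$ is a map $\ell:[s,s')\to\mathcal P^*$ of the following kind. The interval $[s,s')$ is a finite union of left-closed, right-open pieces. On each piece, $\ell$ extends to a $C^1$ map on the closure that satisfies $\ell(t)\pi_t>0$. The left endpoints of the pieces, including $s$, are the *break points*. On $[s,\infty)$ we allow a locally finite partition. A function $e\in W^{r,1}([s,T])$, $s\le T\le s'$, *obeys* $\ell$ if $|\ell(t)J_te|\le1$ on $[s,T)$.

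**Definition 5.1.** Let $\mathcal K(t)\subset\mathcal P$, $t\in[s,s']$, be bodies and let $\Lambda\ge1$. A path $\ell$ is a *$\Lambda$-guard* for $\mathcal K$ if:

(G1) $|\ell(t)P|\le\frac12$ for all $t\in[s,s')$ and $P\in\mathcal K(t)$.

(G2) If $e$ obeys $\ell$ and $J_se\in\mathcal K(s)$, then on $[s,T]$

- $J_te\in\Lambda\mathcal K(t)$,
- $|\dot\ell(t)J_te|\le\Lambda\,\ell(t)\pi_t$ in the interior of the pieces,
- $|\ell(t)J_te|\le\frac12$ at the break points.

Two rules follow by applying the definition to multiples of $e$.

(R1) Let $\ell_1$ be a $\Lambda_1$-guard on $[s,s']$ and $\ell_2$ a $\Lambda_2$-guard on $[s',s'']$ for the same family. Then $\ell_1$ followed by $\ell_2/\Lambda_1$ is a $\Lambda_1\Lambda_2$-guard on $[s,s'']$.

(R2) Call $\mathcal K$ and $\mathcal K'$ *$\mu$-comparable* if $\mathcal K(t)\subset\mu\mathcal K'(t)$ and $\mathcal K'(t)\subset\mu\mathcal K(t)$ for all $t$. If $\ell$ is then a $\Lambda$-guard for $\mathcal K'$, the path $\ell/\mu$ is a $\mu^2\Lambda$-guard for $\mathcal K$.

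We also use Auerbach's choice of basis. In a body $S$, pick $P_1,\dots,P_r\in S$ with determinant of maximal modulus. By Cramer's rule, the box $Q=\{\sum x_iP_i:|x_i|\le1\}$ satisfies $S\subset Q\subset rS$.

**Lemma 5.4.** *On every compact interval, every constant family $\mathcal K(t)=S$ has a $C$-guard.*

**Proof.** By (R2), we may replace $S$ by $Q$. Let $x_j(t)$ and $\beta_j(t)$ be the coordinates of $J_te$ and $\pi_t$ in the basis $P_1,\dots,P_r$. The $\beta_j$ are polynomials of degree less than $r$ without a common zero, and $\dot x_j=\beta_je^{(r)}$ by (9).

Cut the interval at the zeros of those polynomials $\beta_i\pm\beta_j$ and $\dot\beta_i\beta_j-\beta_i\dot\beta_j$ that are not identically zero. This gives at most $C$ subintervals, so by (R1) it suffices to treat one of them, say $[s,s']$. On it, one index $i$ maximises $|\beta_i|$ throughout. Hence $\beta_i$ has no zero there, and each $g_j=\beta_j/\beta_i$ is monotone with values in $[-1,1]$.

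Let $\ell$ be the $i$-th coordinate functional multiplied by $\frac12\operatorname{sign}\beta_i$. Then (G1) holds and $\dot\ell=0$. If $e$ obeys $\ell$ and $J_se\in Q$, then $|x_i|\le2$. Integrating $\dot x_j=g_j\dot x_i$ by parts gives
$$
|x_j(t)|\le|x_j(s)|+|x_i(t)|+|x_i(s)|+2\int_s^t|\dot g_j|\le8 .
$$
So $\ell$ is an $8$-guard on $[s,s']$. ∎

The next lemma crosses arbitrarily many time scales while losing only one constant factor.

**Lemma 5.5.** *Let $S$ be a body and $z\in\mathbb R$. The family $\mathcal K(t)=S+B(z,|t-z|)$ has a $C$-guard on every compact interval contained in $(-\infty,z]$ or in $[z,\infty)$.*

**Proof.** Write $t=z+\varsigma\delta$ with $\delta\ge0$ and a fixed sign $\varsigma$. Put $b_n=(\cdot-z)^{r-n}/(r-n)!$, so that $B(z,\delta)$ is the box spanned by $\delta b_1,\dots,\delta^rb_r$. Let $P_1,\dots,P_r$ be an Auerbach basis of $S$.

*Step 1: Reduction to a box.* Among the $2r$ vectors $P_i$ and $\delta^nb_n$, select $r$ with determinant of maximal modulus. Each determinant is a monomial in $\delta$. Hence the range of $\delta$ splits into at most $\binom{2r}r$ intervals, on each of which one selection is maximal. By (R1), it suffices to treat one such interval $[\delta_1,\delta_2]$.

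Let the selection consist of $P_i$, $i\in A'$, and $\delta^nb_n$, $n\in A$, and let $Q(\delta)$ be the box it spans. By Cramer's rule, all $2r$ vectors have coordinates in $[-1,1]$ in this basis. So $\mathcal K$ and $Q$ are $2r$-comparable.

If $A=\emptyset$, then $Q$ is constant and Lemma 5.4 applies. This case includes $\delta_1=0$, because all other determinants tend to zero with $\delta$. Assume now that $A\ne\emptyset$, and let $\kappa>1$ be a constant, fixed below in terms of $r$. On a range in which $\delta$ varies by a factor of at most $\kappa^2$, the family $\mathcal K$ is $C$-comparable to a constant one by (10). Lemma 5.4 handles such ranges. It remains to construct a guard for $Q$ on the range $\kappa\delta_1\le\delta\le\delta_2/\kappa$.

*Step 2: Dynamics in logarithmic time.* Write
$$
J_te=\sum_{i\in A'}w_iP_i+\sum_{n\in A}x_n\delta^nb_n .
$$
The variable $\theta=\varsigma\log\delta$ increases with $t$. We denote $\mathrm d/\mathrm d\theta=\delta\,\mathrm d/\mathrm dt$ by a prime. The binomial theorem gives
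$$
\delta\pi_t=\sum_{n=1}^rg_n\delta^nb_n,\qquad g_n=\frac{(-\varsigma)^{n-1}}{(n-1)!}.
$$
For $l\notin A$, the $x_n$-coordinate of $\delta^lb_l$ is a constant multiple of $\delta^{l-n}$, with $l\ne n$. Its $w_i$-coordinate is a constant multiple of $\delta^l$. All these coordinates are bounded by $1$ on $[\delta_1,\delta_2]$. On the remaining range they are therefore bounded by $1/\kappa$ and $\delta/\delta_2$, respectively.

With $g=(g_n)_{n\in A}$ and $F=-\varsigma\operatorname{diag}(n)_{n\in A}$, equation (9) becomes
$$
x'=Fx+(g+\eta)e^{(r)},\qquad w'=\beta e^{(r)},\tag{11}
$$
where
$$
\|\eta\|+\|\eta'\|\le C/\kappa,\qquad\|\beta\|+\|\beta'\|\le C\delta/\delta_2,
$$
with $C$ independent of $\kappa$.

*Step 3: Choice of the functional.* The diagonal entries of $F$ are distinct and no entry of $g$ vanishes, so $(F,g)$ is controllable. As in the design of sliding surfaces, there is a row vector $\vartheta$ with $\vartheta g=1$ such that $(I-g\vartheta)F$ is Hurwitz on $\ker\vartheta$. Indeed, in controller canonical form one can take the coefficients of any monic Hurwitz polynomial of degree $|A|-1$. We fix one $\vartheta$ for each of the finitely many pairs $(A,\varsigma)$, and set
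$$
\ell(t)J_te=\frac{\xi}{2\|\vartheta\|_1},\qquad\xi:=\vartheta x .
$$
Then (G1) holds for $Q$. For large $\kappa$ we have $|\vartheta\eta|\le\frac12$, and
$$
\ell(t)\pi_t=\frac{1+\vartheta\eta}{2\|\vartheta\|_1\delta}>0,\qquad\dot\ell(t)J_te=\frac{\vartheta Fx}{2\|\vartheta\|_1\delta}.\tag{12}
$$

*Step 4: Verification of (G2).* Let $e$ obey $\ell$ and start in $Q$. Then $|\xi|\le C$. Put $G=(g+\eta)/(1+\vartheta\eta)$. Since $\vartheta G=1$, the vector $\tilde x=x-G\xi$ lies in $\ker\vartheta$. The term $e^{(r)}$ cancels in its derivative:
$$
\tilde x'=(I-G\vartheta)F\tilde x+\big((I-G\vartheta)FG-G'\big)\xi .
$$
The map $(I-G\vartheta)F$ leaves $\ker\vartheta$ invariant and differs from $(I-g\vartheta)F$ by $O(1/\kappa)$. Fix $\kappa$, depending only on $r$, so large that a quadratic Lyapunov function of the latter map on $\ker\vartheta$ retains half its decay rate. The forcing term and the initial value are bounded by $C$. Hence $\|\tilde x\|\le C$, and so $\|x\|\le C$.

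For $w$, equation (11) gives
$$
w'=\tilde\beta\,(\xi'-\vartheta Fx),\qquad\tilde\beta=\frac{\beta}{1+\vartheta\eta},\qquad\|\tilde\beta\|+\|\tilde\beta'\|\le C\delta/\delta_2 .
$$
Since $\int\delta/\delta_2\,\mathrm d\theta\le1$, integrating the term $\tilde\beta\xi'$ by parts yields $\|w\|\le C$. Thus $J_te\in CQ(\delta)$, and (12) gives the bound on $\dot\ell$. The only break point is the initial one, where (G1) applies. ∎

Rule (R1) multiplies constants, so it cannot be applied infinitely often. The next lemma recovers the accumulated loss.

**Lemma 5.6.** *For every $\varepsilon>0$ there is $\Lambda=\Lambda(r,\varepsilon)$ with the following property. On every interval $[s,s+h]$ there is a path $\ell$ such that, with $B=B(s,h)$:*

- *$|\ell(t)P|\le\Lambda$ for all $P\in B$ and all $t$;*
- *(G2) holds with constant $\Lambda$ for the constant family $B$;*
- *if $e$ obeys $\ell$ on the whole interval and $J_se\in B$, then $J_{s+h}e\in\varepsilon B$.*

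**Proof.** The substitution $e\mapsto h^{-r}e(s+h\,\cdot)$ preserves all three assertions, so let $s=0$ and $h=1$. For $k>0$ put
$$
v(t)=\exp(kt)e(t),\qquad R=2(1+k)^{r-1},\qquad\ell(t)J_te=v^{(r-1)}(t)/R .
$$
Then $\ell(t)\pi_t=\exp(kt)/R>0$. If $J_0e\in B$, then $|v^{(j)}(0)|\le R/2$ for $j<r$. In particular, $|\ell(0)J_0e|\le\frac12$.

If $e$ also obeys $\ell$, Taylor's formula gives $|v^{(j)}|\le3R$ for $j<r$. Hence $|e^{(j)}(t)|\le2R^2\exp(-kt)$, and (10) yields $J_te\in16R^2\exp(-kt)B$. Choose $k$ with $16R^2\exp(-k)\le\varepsilon$. The remaining bounds hold because $\ell$ is now a fixed smooth path on $[0,1]$. ∎

### 5.4 Global construction

Fix $\tilde\psi\in\Psi$ and define
$$
X=\{\zeta\in W^{r,\infty}([t_1,\infty),\mathbb R):\ |\zeta|\le\tilde\psi,\ |\zeta^{(r)}|\le1\},\qquad\sigma(t)=\overline{\{J_t\zeta:\zeta\in X\}} .
$$
By (6), the derivatives up to order $r$ of the members of $X$ are uniformly bounded. Moreover, $X$ contains a small multiple of every smooth function with compact support. So each $\sigma(t)$ is a body. Integrating (9) shows that $J_t\zeta-J_z\zeta\in B(z,|t-z|)$ for $\zeta\in X$. Hence
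$$
\sigma(t)\subset\sigma(z)+B(z,|t-z|),\qquad\sigma(z)\subset\sigma(t)+B(z,|t-z|).\tag{13}
$$

**Lemma 5.7.** *There are consecutive compact intervals $I_0,I_1,\dots$ covering $[t_1,\infty)$, and a locally finite set $E$ containing their endpoints, such that with $\delta(t)=\operatorname{dist}(t,E)$:*

*(a) each $I_n$ contains at most $C$ points of $E$;*

*(b) $\sigma(t)\subset CB(t,|I_n|)$ for $t\in I_n$;*

*(c) $\delta(t)^r\le r!\,\tilde\psi(t)$ for all $t\ge t_1$.*

**Proof.** The function $\rho(t)=\sup_{\zeta\in X}|\zeta(t)|$ is positive, bounded and Lipschitz. Starting at $t_1$, successively let $I_n$ be the shortest interval with the given left endpoint for which
$$\max_{I_n}\rho=12|I_n|^r .$$
These intervals do not accumulate, because $\rho$ is locally bounded away from zero. Inequality (6) gives (b).

Rescale $I_n$ to $[0,1]$ as in Lemma 5.6. Some rescaled member $\zeta$ of $X$ satisfies $\max_{[0,1]}|\zeta|\ge6$. At each point of $[0,1]$ there is $j<r$ with $|\zeta^{(j)}|\ge2$, since otherwise Taylor's formula would give $|\zeta|\le2\exp(1)<6$ on $[0,1]$. By (6), all derivatives of $\zeta$ up to order $r$ are bounded by $C$ on $[0,1]$. We can therefore divide $[0,1]$ into at most $C$ subintervals, on each of which $|\zeta^{(j)}|\ge1$ for one fixed $j<r$.

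Put into $E$ the endpoints of each such subinterval and the zeros in it of $\zeta,\dots,\zeta^{(j-1)}$. By Rolle's theorem there are at most $r^2$ such zeros per subinterval. This gives (a).

Between two consecutive points of $E$, each $|\zeta^{(i)}|$ with $i<j$ is monotone. So $|\zeta^{(i)}(t)|$ is at least the integral of $|\zeta^{(i+1)}|$ between $t$ and one of these two points. Downward induction, using $\delta(t\pm s)\ge\delta(t)-s$, gives
$$
|\zeta^{(i)}(t)|\ge\frac{\delta(t)^{j-i}}{(j-i)!}
$$
in the rescaled variables. Since $\delta\le1$ there, we obtain $|\zeta|\ge\delta^r/r!$. This inequality is invariant under the rescaling, and (c) follows. ∎

**Lemma 5.8.** *The family $\mathcal K(t)=\sigma(t)+B(t,\delta(t))$ has a $\Lambda_r$-guard on $[t_1,\infty)$, where $\Lambda_r$ depends only on $r$.*

**Proof.** Call an interval between consecutive points of $E$ a *gap*. Let $R_n=[s_n,s_n']$ be the middle third of a longest gap in $I_n$, and put $B_n=B(s_n,|R_n|)$. On $R_n$ we have $|R_n|\le\delta(t)\le\frac32|R_n|$, and $|I_n|\le C|R_n|$ by Lemma 5.7(a). By Lemma 5.7(b) and (10), $\mathcal K$ is $\mu$-comparable to $B_n$ on $R_n$, where $\mu$ depends only on $r$.

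On the half of a gap adjacent to $z\in E$, relations (10) and (13) show that $\mathcal K(t)$ is $16$-comparable to $\sigma(z)+B(z,|t-z|)$. Put $s'_{-1}=t_1$. Each interval $[s'_{n-1},s_n]$ meets at most $C$ half gaps. By Lemma 5.5, (R1) and (R2), it carries a $\Lambda'$-guard for $\mathcal K$, where $\Lambda'$ depends only on $r$.

Let $\ell$ be this guard on each $[s'_{n-1},s_n)$. On $[s_n,s_n')$, let $\ell$ be the path of Lemma 5.6 for $\varepsilon=1/(\mu^2\Lambda')$, divided by $\mu\Lambda'$.

Suppose $e$ obeys $\ell$ and $J_{s'_{n-1}}e\in\mathcal K(s'_{n-1})$. As far as $e$ is defined, we first obtain
$$
J_{s_n}e\in\Lambda'\mathcal K(s_n)\subset\mu\Lambda'B_n .
$$
Lemma 5.6, applied to $e/(\mu\Lambda')$, then gives
$$
J_{s_n'}e\in\mu^{-1}B_n\subset\mathcal K(s_n').
$$
So the same estimates apply for every $n$, with the same constants. Hence there is $\Lambda\ge1$, depending only on $r$, such that $\ell$ satisfies (G2) with constant $\Lambda$ on $[t_1,\infty)$, and $|\ell(t)P|\le\Lambda/2$ for all $P\in\mathcal K(t)$. The path $\ell/\Lambda$ is therefore a $\Lambda^2$-guard. ∎

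**Proof of Theorem 4.1.**

*Step 1: Definition of $L$.* Set
$$
C_r=\Lambda_r,\qquad c_r=\frac1{2\Lambda_r(1+r!)},\qquad\tilde\psi=\frac{c_r\psi}M,
$$
and let $\ell$ be the guard of Lemma 5.8. For $t\ge t_1$, define $(Le)(t)=M^{-1}\ell(t)J_te$ componentwise. Then $a_{r-1}(t)=\ell(t)\pi_t/M$. The switching times are the break points of $\ell$, including $t_1$.

On $[t_0,t_1)$, use (3) with the pair of Lemma 5.3. Since $\phi=\varepsilon$ near $t_1$, the bounds $\|e_i\|<1$ of Lemma 5.2 imply $\|\chi(e)(t_1)\|\le C'\varepsilon$, where $C'$ depends only on $r$ and $t_1-t_0$. As $\sigma(t_1)$ is a body, we can fix $\varepsilon$ so small that this bound implies
$$
J_{t_1}\big(\langle v,e\rangle/M\big)\in\sigma(t_1)\subset\mathcal K(t_1)\qquad\text{for all unit vectors }v\in\mathbb R^m.\tag{14}
$$

*Step 2: Assertions (i)–(iii) and (v).* We check the hypotheses of Lemma 5.1. Let $\|Le\|<1$ on $[t_0,T)$. Before $t_1$, they follow from (4) and Lemma 5.2. If $T\ge t_1$, then for each unit vector $v$ the function $\langle v,e\rangle/M$ obeys $\ell$ and satisfies (14). So (G2) applies to it.

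By Lemma 5.7(c), every $P\in\mathcal K(t)$ satisfies
$$|P(t)|\le\tilde\psi(t)+\delta(t)^r\le(1+r!)\tilde\psi(t).$$
The derivatives $P^{(j)}(t)$ are bounded uniformly in $t$, because $X$ is bounded in $W^{r,\infty}$ and $\delta$ is bounded. Taking the supremum over $v$ in (G2), we find on $[t_1,T]$ that $\chi(e)$ is bounded independently of $e$ and $T$, that $\|Le\|\le\frac12$ at switching times, and that
$$
\|e(t)\|\le M\Lambda_r(1+r!)\tilde\psi(t)=\tfrac12\psi(t),\qquad\|\Delta(t)\|=\frac{\|\dot\ell(t)J_te\|}{\ell(t)\pi_t}\le C_rM .
$$
Lemma 5.1 now gives existence, (i)–(iii) and (v).

*Step 3: Assertion (iv).* If $\zeta\in\mathcal Z(c_r\psi,M)$ and $\|v\|=1$, then $\langle v,\zeta\rangle/M\in X$. By (G1), $|\langle v,(L\zeta)(t)\rangle|\le\frac12$ for all $t\ge t_1$. ∎

### 5.5 A constant factor must be lost

**Proof of Theorem 4.3.** The classes $\mathcal Z(c\psi,M)$ increase with $c$, so we may assume $\frac12<c\le1$.

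*Step 1: The funnel.* For $n\ge1$ put $T_n=2n-1$, $\delta_n=4^{-n}$ and $\varepsilon_n=\delta_n^r$. Define
$$
\psi(t)=\max\{\varepsilon_n,|t-T_n|\}\qquad\text{on }U_n=[T_n-1,T_n+1].
$$
This function is Lipschitz and belongs to $\Psi$. Let $\varpi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. The signals
$$
\zeta_n(t)=c\,(t-T_n)\,\varpi(t-T_n),\qquad\eta_n(t)=c\,\varepsilon_n\,\varpi\big((t-T_n)/\delta_n\big)
$$
belong to $\mathcal Z(c\psi,M)$ for an $M$ that depends only on $\varpi$ and $r$.

Suppose that a feasible controller tolerates this class at a level $\lambda<1$. From now on we consider only those $n$ with $T_n-1\ge t_1$.

*Step 2: Reachable signals.* For measurable $\xi:U_n\to[-1,1]$, let $Y_\xi$ solve the linear differential equation $LY=\xi$ with $Y^{(j)}(T_n-1)=0$ for $j\le r-2$. By variation of constants, $\xi\mapsto Y_\xi$ is continuous from $L^1$ to $C^{r-2}$. Since $r\ge3$, it is continuous into $C^1$.

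We claim that $Y_\xi$ is a $C^1(U_n)$-limit of global closed-loop solutions that vanish before $U_n$, for systems $y^{(r)}=u+d$ with bounded $d$ and $y_{\rm ref}=0$.

Start with $y=0$ and $d=0$ before $U_n$, and cut $U_n$ at the switching times. Suppose $y$ has been constructed up to the left endpoint $s$ of a piece. By feasibility it has a global extension, so $|(Ly)(s)|<1$. On the piece, choose a Lipschitz function $\tilde\xi$ that is close to $\xi$ in $L^1$ and satisfies $\tilde\xi(s)=(Ly)(s)$ and $\sup|\tilde\xi|<1$. Continue $y$ by solving $Ly=\tilde\xi$. Then $y^{(r-1)}$ is continuous at $s$ and Lipschitz on the piece. Thus $y$ is a closed-loop solution for the bounded disturbance
$$d=y^{(r)}-(N\circ\gamma)(\tilde\xi^2)\tilde\xi .$$
After $U_n$, set $d=0$ and take a maximal extension. This proves the claim. By (iii), it follows that $|Y_\xi|\le\psi$ on $U_n$.

*Step 3: Large second derivatives.* Let $\xi=L\zeta_n$ before $T_n-\delta_n$ and $\xi=0$ afterwards, and put $Y=Y_\xi$. Then $Y=\zeta_n$ up to $T_n-\delta_n$, so $\dot Y(T_n-\delta_n)=c$.

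Since $L\eta_n$ vanishes before $T_n-\delta_n$, we have $|\xi\pm L\eta_n|\le\lambda$. Step 2 gives $|Y\pm\eta_n|\le\psi$ for both signs. At the points $T_n\pm\varepsilon_n$ we have $\psi=\varepsilon_n$ and $\eta_n=c\varepsilon_n$, so $|Y|\le(1-c)\varepsilon_n$ there. By the mean value theorem, $\dot Y\le1-c$ at some point between them.

Thus $\dot Y$ drops by at least $2c-1$ within a time of at most $2\delta_n$. A sufficiently close approximation $y_n$ from Step 2 therefore satisfies
$$
|\ddot y_n(s_n)|\ge\frac{2c-1}{4\delta_n}
$$
at some interior point $s_n$ of $U_n$. Moreover, $y_n\in W^{r,\infty}$, $|Ly_n|<1$ everywhere, and $y_n=0$ before $U_n$.

*Step 4: An unbounded solution.* Form the locally finite sum $y=\sum_n\alpha_ny_n$ with $\alpha_n\in\{0,2^{-n-1}\}$. Then $|Ly|\le\frac12$. The terms with index greater than $n$ vanish near $s_n$. So the $\alpha_n$ can be chosen successively such that
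$$
|\ddot y(s_n)|\ge2^{-n-2}|\ddot y_n(s_n)|\ge(2c-1)2^{n-4}.
$$
As $r\ge3$, $\chi(y)$ is unbounded.

Put $u=(N\circ\gamma)(|Ly|^2)Ly$ and $\mathbf T(x)(t)=\max_{s\le t}\|x(s)\|$. This operator belongs to $\mathcal T^{r,1}_{t_0}$. We have $\mathbf T(\chi(y))(t)\to\infty$, and $y^{(r)}-u$ is locally essentially bounded. Hence there is a continuous function $H:\mathbb R\to(0,\infty)$ with
$$|y^{(r)}-u|\le H\big(\mathbf T(\chi(y))\big)\quad\text{almost everywhere}.$$
Set
$$
d=\frac{y^{(r)}-u}{H(\mathbf T(\chi(y)))},\qquad f(\hat d,\hat z,u)=\hat d\,H(\hat z)+u .
$$
Then $|d|\le1$ and $f$ has the high-gain property, so $(d,f,\mathbf T)\in\mathcal N^{1,r}$. The function $y$ is a global closed-loop solution of this system with zero initial data, and it violates (ii). This contradicts feasibility. ∎

## 6. Examples

*Initial values.* The mass-on-car example in Dennstädt (2025) has $r=3$, $\psi(t)=3\exp(-t)+0.1$ and $k=3$. The theorem proved there requires
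$$
|e(0)|<3.1,\qquad|\dot e(0)+3e(0)|<0.1,\qquad|\ddot e(0)+6\dot e(0)+9e(0)|<0.1 .
$$
Theorem 4.2(a) requires only the first inequality and allows every $k>0$. Its error variable is
$$
e_3=v+\tau(2+\dot\tau)\dot v+\tau^2\ddot v,\qquad v=e/\psi .
$$
An error $e=\lambda\psi$ gives $e_3=\lambda$, so the controller responds to the position of the error relative to the current boundary.

*Funnels.* The same formula is feasible for $\psi(t)=\exp(-t^2)$ and for $\psi(t)=\sin^2t+\exp(-t)$. Neither boundary is admitted in Dennstädt (2025) or Berger et al. (2021). For $r\ge2$, the first cannot be enforced by penalising $(D+k)^{r-1}e$, whatever time-varying radius is used. Indeed, $e=\varepsilon\exp(-kt)$ produces $u=0$, solves $e^{(r)}=u+d$ with a bounded $d$, and leaves the funnel.

*Input size.* Consider $y^{(r)}=u+d$ with the operator of Theorem 4.1. Lemma 5.1 uses the surjectivity of $N$ only to find levels near $1$ that satisfy (5). For this system we may therefore take $u=-Me_r/(1-\|e_r\|^2)$. Condition (5) then holds as soon as $M\lambda/(1-\lambda^2)>\|d\|_\infty+\Theta$. Assertion (v) gives
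$$
\|u(t)\|\le\|d\|_\infty+\|y_{\rm ref}^{(r)}\|_\infty+C_rM,\qquad t\ge t_1,
$$
with the same bound for every $\psi\in\Psi$.

## 7. Conclusion

One linear error variable and one penalty term suffice for funnel control of the class $\mathcal N^{m,r}$, for every bounded, continuous, positive boundary and every initial error inside the funnel. After start-up, the controller tolerates all signals with a chosen bound on the $r$-th derivative in a fraction of the funnel that depends only on $r$. This fraction can be arbitrarily close to one when $\psi^{1/r}$ is Lipschitz. For general funnels and $r\ge3$, the best fraction lies between $c_r$ and $1/2$. We have not determined its exact value, nor whether a loss is necessary for $r=2$.
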